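\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{The best-case rate of the adaptive LP-Newton method\\
for SOCPs with extreme-point iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive LP-Newton method of Okuno and Tanaka solves a second-order cone
programming problem (SOCP) by projections onto successively refined polyhedral
cones. We determine how fast it can converge when each projection subproblem
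returns an extreme point of its optimal set. Fix one cone, and let $d$ be the
nullity of the corresponding columns of the objective and constraint matrix.
For every $\beta<1/2$ and all large $d$, we prove that on \emph{every}
instance, reaching a nonzero block with relative violation $\eps$ of this cone
takes $\Omega(d\,e^{(\ln d)^\beta}\ln(1/\eps))$ iterations as $\eps\to0$.
The same holds for Kelley's cutting-plane method with vertex solutions.
A degenerate instance, with suitable initial cuts and tie-breaking, shows that
the exponent $1/2$ is optimal. The best possible number of iterations per digit
is therefore $d\exp((\ln d)^{1/2+o(1)})$. The lower bound rests on a
dimension-free estimate for two sphere packings with many close pairs between
them.
\end{abstract}

\section{Introduction}

We are concerned with the second-order cone programming problem (SOCP)
\begin{equation}\label{eq:socp}
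\text{maximize } c^\top x\quad\text{subject to } Ax=b,\quad
x\in\calK=\calK^{n_1}\times\dots\times\calK^{n_p},
\end{equation}
where $A\in\bbR^{m\times n}$ and
$\calK^l=\{(z_1;\bar z)\in\bbR\times\bbR^{l-1}:z_1\ge\|\bar z\|\}$.
The $i$-th block $x^i$ lies in its cone exactly when
$x^i_1+v^\top\bar x^i\ge0$ for all $v$ in the unit ball. We call such a $v$,
and also its inequality, a \emph{cut}.

The LP-Newton method was introduced for box-constrained linear programs (LPs)
by Fujishige et al.~\cite{FHYZ}. Kitahara et al.~\cite{KMS} adapted it to the
standard form, and Silvestri and Reinelt~\cite{SR} to conic boxes. Okuno and
Tanaka~\cite{OT} combined it with cut generation to obtain the adaptive
LP-Newton (ALPN) method for \eqref{eq:socp}. They proved that its accumulation
points are optimal when the optimal set is nonempty and compact, but gave no
rate. In their experiments, the method tended to speed up as $m$ grew, and it
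did better on a single large cone than on several cones of medium size.

More is known about the related cutting-plane method of J.\,E.~Kelley~\cite{Kel}.
Worst-case upper bounds in a conic setting are given in~\cite{BC}, and lower
bounds on specially constructed problems in \cite[Section~3.3]{Nes}
and~\cite{ZSV}. A hard example, however, leaves open whether a regularity
assumption could give a good rate. Closest to our question is the observation
of Luo and W\"achter~\cite{LW} that LP-based cutting planes for SOCP converge
only linearly. We know of no earlier bound that applies to every instance and
quantifies the loss with the dimension. A natural hope would be
$O(n\ln(1/\eps))$ iterations on well-behaved problems, since that many
inequalities suffice for a lifted $\eps$-approximation of the entire
cone~\cite{BN}.

Our aim is to find the limit of all such rate theorems for extreme-point
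iterates. Let $\bar A_i$ consist of the columns of
$\bar A=\binom{c^\top}{A}$ belonging to block $i$, and put
\[
d:=\dim\ker\bar A_i\ \ge\ n_i-m-1 .
\]
Suppose that every projection subproblem returns an extreme point of its
optimal set, which is automatic when its solution is unique. Fix
$\beta\in(0,1/2)$ and let $d\ge d_0(\beta)$. With the initial cuts used
in~\cite{OT}, we prove that a nonzero $i$-th block with relative violation
$\eps$ cannot appear before iteration
\[
d\,e^{(\ln d)^\beta}\,\log_8\frac1{32\eps}.
\]
Other initial cuts change only the constant $32$, and the bound depends on
$(A,b,c)$ only through $d$. In particular, for one cone and $m\le n/2$, no
assumption on the data can give such runs an $O(n\ln(1/\eps))$ bound. We also
construct a degenerate SOCP and a run with extreme-point iterates that needs
only $d\exp(O(\sqrt{\ln d\ln\ln d}))$ iterations per digit. Thus the best-case
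dependence on $d$ is superlinear, yet smaller than every power $d^{1+\alpha}$
with $\alpha>0$.

The proof views each new cut as the center of an empty sphere through $d$
earlier cuts and follows its insertion radius, as in the analysis of Delaunay
refinement~\cite{She}. The superlinear factor comes from
Proposition~\ref{prop:pack}, on pairs of packings. Its proof uses the moment
inequalities and the sifting argument of Z.~Kelley and Meka~\cite{KM} and
Kelley, Lovett and Meka~\cite[Section~4]{KLM}. One step,
Lemma~\ref{lem:cluster}, is related to the theorem of Jin et al.~\cite{JMTZ}
that dense graphs without a very negative eigenvalue contain large cliques.
The example uses the averaging argument behind locally dense codes~\cite{DMS}.

Section~\ref{sec:alg} recalls the algorithm, and Section~\ref{sec:rate} proves
the lower bound. Section~\ref{sec:dual} transfers it to the objective values
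of the dual algorithm under further assumptions. Section~\ref{sec:ex} gives
the matching example and a comparison with the experiments in~\cite{OT}.

\section{Primal algorithm}\label{sec:alg}

For finite sets of cuts $E=(E_1,\dots,E_p)$, let $\calK_E\supseteq\calK$ be the
polyhedral cone that they define. One-dimensional blocks keep the constraint
$x^i\ge0$. Put
$\theta^{(k)}=\max\{c^\top x:Ax=b,\ x\in\calK_{E^{(k)}}\}$.
The ALPN method starts from $E^{(0)}$ with $\theta^{(0)}$ finite and from
$w^{(0)}=(\gamma^{(0)};b)$ with $\gamma^{(0)}>\theta^{(0)}$. Iteration
$k=0,1,\dots$ has three steps.
\begin{enumerate}
\item Choose an optimal solution $x^{(k)}$ of the quadratic program (QP)
\begin{equation}\label{eq:qp}
\text{minimize }\|\bar Ax-w^{(k)}\|^2\quad\text{subject to }
x\in\calK_{E^{(k)}}.
\end{equation}
Stop if $x^{(k)}$ is feasible for \eqref{eq:socp}.
\item Let $w^{(k+1)}=(\gamma^{(k+1)};b)$ lie on the hyperplane through
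$\bar Ax^{(k)}$ with normal $w^{(k)}-\bar Ax^{(k)}$.
\item For each $i$, obtain $E_i^{(k+1)}$ by adding the cut
$-\bar x^{i,(k)}/\|\bar x^{i,(k)}\|$ to $E_i^{(k)}$.
\end{enumerate}
We settle two degenerate cases by convention. If $\bar Ax^{(k)}=w^{(k)}$, then
$w^{(k+1)}=w^{(k)}$. If $\bar x^{i,(k)}=0$, no cut is added to block $i$.

From now on we fix a block $i$ with $d=\dim\ker\bar A_i\ge2$. Its
\emph{relative violation} and the \emph{separation} of its initial cuts are
\[
\eps_k:=1-\frac{x_1^{i,(k)}}{\|\bar x^{i,(k)}\|},\qquad
\delta:=\min\{1-u^\top u':u,u'\in E_i^{(0)},\ u\ne u'\}>0 .
\]
The initial cuts $\{\pm e_j\}$ used in~\cite{OT} have $\delta=1$.

\section{Convergence rate analysis}\label{sec:rate}

The lower bound needs one assumption, which concerns the QP solver.

\begin{assumption}\label{as:ext}
Every $x^{(k)}$ is an extreme point of the optimal set of \eqref{eq:qp}.
\end{assumption}

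\begin{remark}
An extreme point exists whenever $\calK_{E^{(0)}}$ is pointed, and there is
nothing to assume when the optimum is unique. For example, maximize
$\bar c^\top\bar x$ over $x\in\calK^n$ with $x_1=1$, starting from
$\{\pm e_j\}$. Here $\bar A\calK_{E^{(k)}}$ is a planar cone, and for
$\bar c\neq0$ the point $x^{(k)}$ is a positive multiple of an optimum of the
current LP. The vertices that can arise by repeatedly cutting off vertices form
a countable set independent of $\bar c$. Almost every $\bar c$ takes distinct
values on this set, and then, by induction, every QP has a unique optimum.
\end{remark}

\subsection{The cuts form a chain}

Let $u_1,u_2,\dots$ be distinct points of a Euclidean space. Call
$\rho_j:=\min_{j'<j}\|u_j-u_{j'}\|^2$ the \emph{scale} of $u_j$, with
$\rho_1=\infty$. The earlier points attaining this minimum are the
\emph{contacts} of $u_j$. The sequence is a \emph{$(d,D)$-chain} if every point
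of scale less than $D$ has at least $d$ contacts. We use two facts.
\begin{itemize}
\item[(F1)] Any two points of scale at least $s$ have squared distance at
least $s$.
\item[(F2)] All contacts of $u_j$, except possibly the earliest, have scale at
most $4\rho_j$.
\end{itemize}
The first follows from the definition applied to the later point. The second
holds because any two contacts are within distance $2\sqrt{\rho_j}$.

Initial cuts may have norm less than one. We make each initial cut $u$ a unit
vector $\hat u$ by giving it a new coordinate of its own, and put $\hat u=u$
for generated cuts. Then $\|\hat u-\hat u'\|^2=2-2u^\top u'$ for $u\neq u'$.

\begin{lemma}\label{lem:chain}
Under Assumption~\ref{as:ext}, the vectors $\hat u$ of block $i$, listed with
the initial cuts first and then in order of generation, form a
$(d,2\delta)$-chain. Initial cuts have scale at least $2\delta$. If
$x^{i,(k)}\ne0$, iteration $k$ generates a new cut, of scale $2\eps_k>0$.
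\end{lemma}

\begin{proof}
If fewer than $d$ cuts of block $i$ were active at $x^{(k)}$, some nonzero
$z\in\ker\bar A_i$ would be orthogonal to $(1;u)$ for every active $u$.
Adding small multiples of $\pm z$ to $x^{i,(k)}$ would preserve optimality in
\eqref{eq:qp}, contrary to Assumption~\ref{as:ext}. So at least $d$ cuts are
active.

Let $x^{i,(k)}=(x_1;\bar x)\neq0$. Since a cut is active, $\bar x\ne0$. For
$v=-\bar x/\|\bar x\|$ and $u\in E_i^{(k)}$,
\[
0\le x_1+u^\top\bar x=\|\bar x\|\bigl(\tfrac12\|\hat u-v\|^2-\eps_k\bigr).
\]
Thus $v$ has scale $2\eps_k$, and its contacts are the active cuts. At least
two distinct points are contacts, so the scale is positive. The claim on
initial cuts follows from the definition of $\delta$.
\end{proof}

\subsection{Two packings with many close pairs}

For $\Gamma\ge1$, a \emph{$\Gamma$-code} is a finite set of vectors with
$\|x\|^2\le\Gamma$ for all members and $x^\top x'\le1$ for distinct members.
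The \emph{atoms} of a distribution are its point masses, and inequalities
between distributions are pointwise. Put
\[
\Delta(x,y):=(1-x^\top y)_+,\qquad
Z_t(\mu,\nu):=\Ex_{x\sim\mu,\,y\sim\nu}\,e^{-t\Delta(x,y)} .
\]
All samples are independent. We begin with three technical lemmas, the first
of which is standard (cf.\ \cite[Lemma~4.3 and Claim~4.4]{KLM}).

\begin{lemma}\label{lem:mom}
Let $X,Y$ be independent, finitely supported random vectors with independent
copies $X',Y'$, and let $\ell\ge2$ be even. Then
\[
\bigl(\Ex(X^\top Y)^\ell\bigr)^2\le\Ex(X^\top X')^\ell\;\Ex(Y^\top Y')^\ell,
\qquad
\Ex|X^\top X'|^{\ell+1}\le2\,\Ex(X^\top X')_+^{\ell+1}.
\]
If $X$ takes values in a $\Gamma$-code and has atoms at most
$\Gamma^{-\ell-1}$, then $\Ex(X^\top X')^\ell\le4$.
\end{lemma}

\begin{proof}
We have $\Ex(X^\top Y)^j=\langle\Ex X^{\otimes j},\Ex Y^{\otimes j}\rangle$.
The first inequality is therefore Cauchy--Schwarz, and the second follows from
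$\Ex(X^\top X')^{\ell+1}\ge0$. In the last case,
$\Ex(X^\top X')_+^{\ell+1}\le1+\Gamma^{\ell+1}\Pr[X=X']\le2$. The second
inequality and Jensen's inequality give the bound $4$.
\end{proof}

\begin{lemma}\label{lem:sift}
Let $r\ge2$ be even, let $t$ be an integer, and let $1\le\lambda\le t/4$. Let
$\mu$ and $\nu$ each be a distribution on a $\Gamma$-code, with atoms at most
$\Gamma^{-rt-1}e^{-17r\lambda}$. If $Z_t(\mu,\nu)\ge e^{-\lambda}$, then there
are distributions $\mu',\nu'\le e^{17r\lambda}\mu$ with
$Z_{t/r}(\mu',\nu')\ge e^{-17\lambda/r}$.
\end{lemma}

\begin{proof}
Put $\ell=rt\ge8$. Let $X$ and $X'$ be the averages of samples
$x_1,\dots,x_r$ and $x'_1,\dots,x'_r$ from $\mu$, and let $Y\sim\nu$.
The event $\Delta(x_1,Y)\le2\lambda/t$ has probability at least
$e^{-\lambda}-e^{-2\lambda}\ge e^{-2\lambda}$, and it implies
$x_1^\top Y\ge1-2\lambda/t\ge e^{-4\lambda/t}$. By Jensen's inequality over
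$Y$, this bound holds for all of $x_1,\dots,x_r$ with probability at least
$e^{-2r\lambda}$. Hence $\Ex(X^\top Y)^\ell\ge e^{-6r\lambda}$.
Lemma~\ref{lem:mom} gives
$\Ex(X^\top X')^\ell\ge e^{-12r\lambda}/4\ge e^{-13r\lambda}$, and then
\[
\Ex(X^\top X')_+^{\ell+1}\ge\tfrac12e^{-13r\lambda(1+1/\ell)}
\ge\tfrac12e^{-15r\lambda}.
\]
The event that $x_j=x'_{j'}$ for some $j,j'$ contributes at most
$r^2e^{-17r\lambda}\le\frac14e^{-15r\lambda}$ to the left side. Outside this
event, $X^\top X'=1-r^{-2}\sum_{j,j'}\Delta(x_j,x'_{j'})$. Using
$(1-a)_+\le e^{-a}$, we obtain
\begin{equation}\label{eq:grid}
\Ex\prod_{j,j'=1}^re^{-(t/r)\Delta(x_j,x'_{j'})}
\ge\tfrac14e^{-15r\lambda}\ge e^{-16r\lambda}.
\end{equation}

We now sift as in \cite[Lemma~4.7]{KLM}. Order the $r^2$ factors in
\eqref{eq:grid}, and let $P_s$ be the expected product of the first $s$ of
them. Then $P_0=1$ and every $P_s\ge e^{-16r\lambda}$, so some $s$ satisfies
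$P_s\ge e^{-16\lambda/r}P_{s-1}$. Let $(j,j')$ index the $s$-th factor, and
condition on all samples other than $x_j$ and $x'_{j'}$. The product of the
first $s-1$ factors becomes $f(x_j)g(x'_{j'})$ with $0<f,g\le1$. Set
\[
\mu'=\frac{f\mu}{\Ex_\mu f},\qquad \nu'=\frac{g\mu}{\Ex_\mu g},\qquad
M=\Ex_\mu f\;\Ex_\mu g,\qquad Z=Z_{t/r}(\mu',\nu').
\]
Averaging over the conditioning gives $\Ex M=P_{s-1}$ and $\Ex[MZ]=P_s$. If
every outcome had $M<e^{-17r\lambda}$ or $Z<e^{-17\lambda/r}$, then
\[
P_s\le e^{-17r\lambda}+e^{-17\lambda/r}P_{s-1}
\le(e^{-r}+e^{-1/r})P_s<P_s .
\]
So some outcome has neither property. It proves the lemma, because
$\mu',\nu'\le\mu/M$.
\end{proof}

\begin{lemma}\label{lem:cluster}
Fix $\xi>0$ and let $L$ be sufficiently large. Let $\mu$ and $\nu$ each be a
distribution on an $e^{2L}$-code, with atoms at most $\exp(-L^{2+\xi})$, and
suppose that $\Pr_{\mu\times\nu}[x^\top y\ge1]\ge e^{-2L}$. Then there are
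distributions $\mu',\nu'\le\exp(L^{1+\xi})\mu$ with
$\Ex_{\mu'\times\nu'}\Delta\le1/100$.
\end{lemma}

\begin{proof}
Fix an integer $J>2/\xi$, and let $s$ be the least positive even integer with
$s^J\ge2L$. Put $r=17s$, $\lambda_j=s^{J-j}$ and $t_j=r^{J+1-j}$. Then
$Z_{t_0}(\mu,\nu)\ge e^{-\lambda_0}$, $t_{j+1}=t_j/r$ and
$\lambda_{j+1}=17\lambda_j/r$. Also $1\le\lambda_j\le t_j/4$ for $j\le J$.

Apply Lemma~\ref{lem:sift} successively for $j=0,\dots,J$. Every distribution
produced is at most $\exp(O(L^{1+1/J}))\mu$, and every application requires
only that the atoms be at most $\exp(-O(L^{2+2/J}))$. For large $L$, all the
applications are therefore valid. We end with
$\mu',\nu'\le\exp(L^{1+\xi})\mu$ and $Z_1(\mu',\nu')\ge e^{-1/s}$.

Under $\mu'\times\nu'$ we thus have $\Ex(1-e^{-\Delta})^2\le1/s$.
Lemma~\ref{lem:mom} with $\ell=2$ gives $\Ex(x^\top y)^2\le4$. Since
\[
\Delta\le(1+\Delta)(1-e^{-\Delta})\le(2+|x^\top y|)(1-e^{-\Delta}),
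\]
Cauchy--Schwarz yields $\Ex\Delta\le4/\sqrt s$, which is at most $1/100$ for
large $L$.
\end{proof}

\begin{proposition}\label{prop:pack}
Fix $\xi>0$, let $L$ be sufficiently large, and put $\eta=e^{-L}$. Let $U,V$
be finite subsets of a Euclidean space of any dimension. Suppose that squared
distances between distinct points of $U$, and between distinct points of $V$,
are at least $1+\eta$. Suppose also that each point of $U$ is within distance
$1$ of at least $\eta|V|$ points of $V$. Then
\[
\min\{|U|,|V|\}<\exp(L^{2+2\xi}).
\]
\end{proposition}

\begin{proof}
Assume the contrary. For a point $z$, put $h_z(x)=\|x-z\|^2-\frac12$. We
first claim that
\begin{equation}\label{eq:few}
\text{each of $U$ and $V$ has at most $4/\eta$ points with $h_z<\eta/4$.}
\end{equation}
Indeed, for $N$ such points, the inequality
$\sum_{j<j'}\|x_j-x_{j'}\|^2\le N\sum_j\|x_j-z\|^2$ gives
$(N-1)(1+\eta)\le N(1+\eta/2)$.

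Let $j^*=\lceil\log_2(8/\eta)\rceil\le2L$. For $j=0,\dots,j^*$ we construct
$U_j\subseteq U$ and a point $z_j$ such that
\[
h_{z_j}\le2^{-j}\text{ on }U_j,\qquad
|U_j|\ge\eta|U|\bigl(\tfrac14\exp(-L^{1+\xi})\bigr)^j .
\]
For large $L$, the size bound implies $|U_j|\ge2\exp(L^{2+\xi})$, so the case
$j=j^*$ contradicts \eqref{eq:few}. By double counting, some $z_0\in V$ is
within distance $1$ of at least $\eta|U|$ points of $U$. These form $U_0$.

Let $j<j^*$, and write $z=z_j$, $h=h_z$ and $\alpha=2^{-j}>\eta/8$. Delete the
points with $h<\eta/4$ from $U_j$ and $V$, obtaining $U^\circ$ and $V^\circ$.
By \eqref{eq:few}, each set keeps at least half of its points. Each point of
$U^\circ$ is within distance $1$ of at least
$\eta|V|-4/\eta\ge\eta^2|V^\circ|$ points of $V^\circ$. On
$U^\circ\cup V^\circ$ define
\begin{equation}\label{eq:kernel}
G(x,y):=\frac{2(x-z)^\top(y-z)}{h(x)+h(y)}=1-\frac{\|x-y\|^2-1}{h(x)+h(y)} .
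\end{equation}
The matrix with entries
$1/(h(x)+h(y))=\int_0^\infty e^{-\tau h(x)}e^{-\tau h(y)}\,d\tau$ is positive
semidefinite. By the Schur product theorem, $G$ is a Gram matrix. We have
$1<G(x,x)\le1+2/\eta\le e^{2L}$, and $G(x,y)<1$ for distinct points of the same
set. Hence the Gram vectors represent each of $U^\circ$ and $V^\circ$
injectively as an $e^{2L}$-code. Moreover, $G(x,y)\ge1$ when $\|x-y\|\le1$.

Apply Lemma~\ref{lem:cluster} to the two uniform distributions. It gives
distributions $\mu',\nu'$ on $U^\circ$ with $\Ex(1-G)_+\le1/100$ and with
atoms at most
\[
a:=2\exp(L^{1+\xi})/|U_j|\le\eta^2/800 .
\]
Since $h\le\alpha$ on $U^\circ$, \eqref{eq:kernel} shows that
$\Ex_{\mu'\times\nu'}\|x-y\|^2\le1+\alpha/50$. Let $z_{j+1}$ be the mean of
$\nu'$ in the original space, and put $h'=h_{z_{j+1}}$. The variance of $\nu'$
is half the expected squared distance between two samples, so it is at least
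$(1+\eta)(1-a)/2\ge\frac12$. Therefore
\[
\Ex_{\mu'}h'=\Ex_{\mu'\times\nu'}\|x-y\|^2
-\Ex_{\nu'}\|y-z_{j+1}\|^2-\tfrac12\le\alpha/50 .
\]
By \eqref{eq:few} and $h'\ge-\frac12$, the negative part of $h'$ has
$\mu'$-mean at most $2a/\eta\le\alpha/50$. Hence
$\Ex_{\mu'}h'_+\le\alpha/25$. By Markov's inequality, the set
$U_{j+1}=\{x\in U^\circ:h'(x)\le\alpha/2\}$ has $\mu'$-mass at least
$\frac12$. It therefore has at least
$1/(2a)=\frac14\exp(-L^{1+\xi})|U_j|$ points, which completes the induction.
\end{proof}

\subsection{The lower bound}

\begin{proposition}\label{prop:chain}
Let $u_1,\dots,u_K$ be a $(d,D)$-chain with $d,K\ge2$, and let $T$ be the
number of indices $j<K$ with $\rho_j<D$. Then
$T\ge(d-1)\log_4(D/(4\rho_K))$. For each $\beta\in(0,1/2)$ there is
$d_0(\beta)$ such that, if $d\ge d_0(\beta)$,
\[
T\ge d\,e^{(\ln d)^\beta}\log_8\frac{D}{32\rho_K}.
\]
\end{proposition}

\begin{proof}
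Let $\rho_K<t\le D/4$. By (F2), the first point of scale less than $t$ has at
least $d-1$ contacts with scales in $[t,4t)$. Summing over
$t=D/4,D/4^2,\dots$ proves the first bound.

Put $\Lambda=e^{(\ln d)^\beta}$. We show that if $4\rho_K<t\le D/8$, then at
least $d\Lambda$ points before $u_K$ have scales in $[t,8t)$. Summing over
$t=D/8,D/8^2,\dots$ then proves the second bound.

Suppose there are fewer. Put $Q=\lceil8\Lambda\rceil$ and $\omega=t/(2Q)$.
Divide $[t,2t)$ into $Q$ intervals of length $2\omega$. One of them, say
$[s-2\omega,s)$, contains the scales of fewer than $d/8$ points before $u_K$.
Let
\[
V=\{u_j:j<K,\ s\le\rho_j<4s\},
\]
so that $|V|<d\Lambda$. Let $B$ consist of the first $\lfloor d/2\rfloor$
points of scale less than $s$. These exist and precede $u_K$, because $d-1$
contacts of $u_K$ have scale at most $4\rho_K<s$. Among the contacts of a point
of $B$, at most $\lfloor d/2\rfloor-1$ have scale less than $s$, and by (F2) at
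most one has scale $4s$ or more. So at least $d/2$ of them lie in $V$.

At least $\lfloor d/2\rfloor-d/8\ge d/4$ points of $B$ have scale less than
$s-2\omega$. The range $[0,s-2\omega)$ splits into fewer than $4Q$ intervals of
length $\omega$. Hence there is $U\subseteq B$ with $|U|\ge d/(16Q)$ whose
scales lie in one interval $[a,a+\omega)$, where $a\le s-3\omega$.

Give each point of $U$ a new coordinate of its own, with value
$\sqrt{(s-a)/2}$. By (F1), squared distances within $U$ and within $V$ are now
at least $s$. The squared distance from a point of $U$ to each of its contacts
in $V$ is at most
\[
a+\omega+(s-a)/2\le s-\omega/2 .
\]
We have $s/(s-\omega/2)\ge1+1/(8Q)$ and $(d/2)/|V|\ge1/(8Q)$. After rescaling,
$U$ and $V$ therefore satisfy the hypotheses of Proposition~\ref{prop:pack}
with $\eta=1/(8Q)$, that is, with $L=(\ln d)^\beta+O(1)$. Choose $\xi>0$ with
$(2+2\xi)\beta<1$. The proposition gives $\min\{|U|,|V|\}\le d^{o(1)}$.
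But both sets have at least $d/(16Q)=d^{1-o(1)}$ points, a contradiction for
large $d$.
\end{proof}

\begin{theorem}\label{thm:main}
Consider any SOCP \eqref{eq:socp}, any block $i$ with
$d=\dim\ker\bar A_i\ge2$, and any run of the ALPN method satisfying
Assumption~\ref{as:ext}. At every iteration $k$ with $x^{i,(k)}\ne0$, we have
$\eps_k>0$ and
\begin{equation}\label{eq:linear}
k\ge(d-1)\log_4\frac{\delta}{4\eps_k}.
\end{equation}
If $\beta\in(0,1/2)$ and $d\ge d_0(\beta)$, then also
\begin{equation}\label{eq:main}
k\ge d\,e^{(\ln d)^\beta}\log_8\frac{\delta}{32\eps_k}.
\end{equation}
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:chain} with $D=2\delta$ to the chain of
Lemma~\ref{lem:chain}, ending at the cut generated in iteration $k$. Then
$\rho_K=2\eps_k$. Only generated cuts have scale less than $D$, so $T\le k$.
\end{proof}

\begin{remark}
Suppose that the optimal set of \eqref{eq:socp} is nonempty and compact and
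that no optimum has a zero $i$-th block. By
\cite[Proposition~1 and Theorem~1]{OT}, the iterates are bounded and their
accumulation points are optimal. The run is then infinite, and for large $k$
the absolute violation $\|\bar x^{i,(k)}\|-x_1^{i,(k)}$ is within constant
factors of $\eps_k$.
\end{remark}

\begin{remark}
Step~2 played no part in the proof. If Step~1 is replaced by choosing an
optimal vertex of the current LP, Lemma~\ref{lem:chain} holds with the same
proof. Theorem~\ref{thm:main} therefore also holds for Kelley's cutting-plane
method with vertex solutions.
\end{remark}

\section{Dual algorithm}\label{sec:dual}

The dual algorithm of \cite{OT} scales the normal vector in Step~2 to the form
$(1;-y^{(k)})$. The hyperplane passes through the origin, so the dual objective
value is $b^\top y^{(k)}=\gamma^{(k+1)}$. It supports
$\bar A\calK_{E^{(k)}}$, so $\gamma^{(k+1)}\ge\theta^{(k)}$. It is thus enough
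to bound $\theta^{(k)}-\theta^*$ from below, where $\theta^*$ is the optimal
value of \eqref{eq:socp}. For this, block $i$ must affect that value.

\begin{assumption}\label{as:dual}
Problem \eqref{eq:socp} has a feasible point in the interior of $\calK$, the
rows of $A$ are independent, and there is an optimum $x^*$ with
$x^{i,*}\ne0$. At every optimum $y$ of the dual problem
$\min\{b^\top y:A^\top y-c\in\calK\}$, the $i$-th block of $A^\top y-c$ is
nonzero.
\end{assumption}

By complementarity, $u^*:=-\bar x^{i,*}/x_1^{i,*}$ is then a unit vector. It is
the cut that supports the cone at $x^{i,*}$.

\begin{theorem}\label{thm:dual}
Let $\beta\in(0,1/2)$ and $d\ge d_0(\beta)$. Under Assumptions~\ref{as:ext}
and~\ref{as:dual}, consider an infinite run in which $u^*\notin E_i^{(k)}$ for
all $k$. Then there is $C>0$ such that, for infinitely many $k$,
\[
\theta^{(k)}-\theta^*\ge C\,8^{-k/(d\exp((\ln d)^\beta))}.
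\]
\end{theorem}

\begin{proof}
The values $\theta^{(k)}\ge\theta^*$ are nonincreasing, so we may assume that
they tend to $\theta^*$. By LP duality there is $y_k$ with
$b^\top y_k=\theta^{(k)}$ and
$s_k:=A^\top y_k-c\in\calK_{E^{(k)}}^*\subseteq\calK$. Write
$s_k^i=\sum_{u\in E_i^{(k)}}\lambda_u(1;u)$ with $\lambda_u\ge0$.

Strict feasibility and full row rank make the dual sublevel sets compact.
Hence $\{y_k\}$ is bounded, and its accumulation points are dual optimal. By
Assumption~\ref{as:dual}, there is $\sigma>0$ with
$\sum_u\lambda_u\ge\sigma$ for all large $k$. Put
$r_k=\min_{u\in E_i^{(k)}}\|\hat u-u^*\|>0$. For large $k$,
\[
\theta^{(k)}-\theta^*=s_k^\top x^*\ge(s_k^i)^\top x^{i,*}
=x_1^{i,*}\sum_u\lambda_u(1-u^\top u^*)\ge\tfrac12\sigma x_1^{i,*}r_k^2 .
\]
Thus $r_k\to0$, and $r_{k+1}<r_k$ for infinitely many $k$. At such an
iteration, the new cut and an old cut both lie within $r_k$ of $u^*$.
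Lemma~\ref{lem:chain} gives $2\eps_k\le4r_k^2$, so
$\theta^{(k)}-\theta^*\ge\sigma x_1^{i,*}\eps_k/4$. Now apply \eqref{eq:main}.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{A run that attains the exponent $1/2$}

\begin{theorem}\label{thm:ex}
There is an absolute constant $C$ with the following property. For every
sufficiently large $d$, there are a strictly feasible SOCP with a unique
optimum, independent rows of $A$ and $\dim\ker\bar A_1=d$, a set of initial
cuts, and an infinite run satisfying Assumption~\ref{as:ext}, such that for
all $k$ the first block is nonzero and
\[
\eps_k\le\exp\Bigl(-\frac{k}{d\exp(C\sqrt{\ln d\ln\ln d})}\Bigr).
\]
\end{theorem}

\begin{proof}
\emph{Parameters.} Let $r=\lceil\sqrt{\ln d/\ln\ln d}\,\rceil$, let $q$ be the
least power of two with $q\ge4r^2(d\ln^2d)^{1/r}$, and put $S=4q-4r+3$. Then
\begin{equation}\label{eq:size}
Sq^r\le4q^{r+1}\le d\exp\bigl(O(\sqrt{\ln d\ln\ln d})\bigr).
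\end{equation}
Let $\calP$ be the space of polynomials over $\mathbb F_q$ of degree less than
$r$. The monic polynomials of degree $2r$ fall into $q^r$ cosets of $\calP$,
and $\binom q{2r}\ge(q/2r)^{2r}$ of them have $2r$ distinct roots in
$\mathbb F_q$. So some coset $F+\calP$ contains at least
$q^r/(2r)^{2r}\ge d\ln^2d$ such polynomials.

Call $g'\in\calP$ a \emph{parent} of $g\in\calP$ if $F+g-g'$ has $2r$ distinct
roots in $\mathbb F_q$. Every $g$ has at least $d\ln^2d$ parents. Choose a
coloring $\chi:\calP\to\{1,\dots,d+2\}$ such that the parents of every $g$
carry all colors. One exists for large $d$, because a random coloring fails
with probability at most $q^r(d+2)\exp(-d\ln^2d/(d+2))<1$.

\emph{Directions.} Let $a_1,\dots,a_{d+2}\in\bbR^{d+1}$ be unit vectors with
mutual inner products $-1/(d+1)$. Put
\[
W=\bbR\oplus\Bigl(\bigoplus_{\ell\in\mathbb Z/2S\mathbb Z}
\bbR^{\mathbb F_q\times\mathbb F_q}\Bigr)\oplus\bbR^{d+1}.
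\]
For a polynomial $f$, let $[f]_\ell$ be the indicator vector of its graph in
the $\ell$-th middle summand. Thus $[f]_\ell^\top[f']_\ell$ counts the points
where $f=f'$. Define unit vectors, of period $2S$ in $\ell$, by
\[
z(\ell,g)=S^{-1/2}\Bigl(\sqrt{2q-4r+2},\ \ [F+g]_\ell+[g]_{\ell+1},\ \
(-1)^\ell a_{\chi(g)}\Bigr),\qquad g\in\calP .
\]
For distinct pairs $(\ell\bmod2S,g)$ and $(\ell'\bmod2S,g')$, counting roots
gives
\begin{equation}\label{eq:ip}
z(\ell,g)^\top z(\ell',g')\le
\begin{cases}
\kappa:=\frac12+\frac1{2S}+\frac1{S(d+1)}&\text{if }\ell-\ell'\equiv\pm1,\\[2pt]
\frac12-\frac1{2S}&\text{otherwise.}
\end{cases}
\end{equation}
Indeed, before scaling, the middle and last components contribute at most $2r$
and $1/(d+1)$ in the first case, and at most $2(r-1)$ and $1$ in the second.
Equality with $\kappa$ holds when $\ell'=\ell-1$ and $g'$ is a parent of $g$
with $\chi(g')\ne\chi(g)$.

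\emph{The instance.} Let $H$ be a $d$-dimensional subspace of the last summand
of $W$ containing none of the $a_j$. Let $\Pi$ be a matrix with independent
rows and kernel $H$. Consider
\[
\begin{array}{ll}
\text{maximize}&x_2\\
\text{subject to}&x_1=1,\quad
\Pi\bigl(y-\sum_{\ell,g}t_{\ell,g}\,z(\ell,g)\bigr)=0,\\
&(x_1,x_2,y)\in\calK^{2+\dim W},\quad
t_{\ell,g}\ge0\quad(\ell\in\mathbb Z/2S\mathbb Z,\ g\in\calP).
\end{array}
\]
The rows are independent, and $\ker\bar A_1=\{(0,0)\}\times H$ has dimension
$d$. Taking $x_2=0$, small $t>0$ and $y=\sum t_{\ell,g}z(\ell,g)$ gives a
strictly feasible point. The optimal value is $1$. At an optimum $y=0$, and the
first coordinate of $W$ then forces $t=0$.

Let $\varphi(R)=(\sqrt{1+R^2}-1)/R$. This function is increasing, and
$R/(2+R)\le\varphi(R)\le R/2$. Put $R_0=1/S$ and
$R_\ell=\varphi(R_{\ell-1})/\kappa$, so that $R_\ell\le R_{\ell-1}/(1+1/S)$.
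For integers $\ell\ge0$, define the cuts
\[
v(\ell,g)=-\frac{(1;R_\ell\,z(\ell,g))}{\sqrt{1+R_\ell^2}} .
\]
On $x_1=x_2=1$, this cut reads $z(\ell,g)^\top y\le\varphi(R_\ell)$. The
initial cuts are all the $v(0,g)$ together with $x_2\le x_1$.

\emph{The run.} Let $\Phi_k$ be the face $x_1=x_2=1$ of the $k$-th LP
relaxation. It contains the optimum of the SOCP. Because of the cut
$x_2\le x_1$, the projection of $w^{(0)}=(\gamma^{(0)},1,0)$ is
$\frac12(\gamma^{(0)}+1)(1,1,0)$, and $\gamma^{(1)}=1$. Hence the optimal set
of \eqref{eq:qp} is a positive multiple of $\Phi_0$ for $k=0$, and equals
$\Phi_k$ for $k\ge1$.

For $\ell\ge1$, let $X(\ell,g)$ be the point with $x_1=x_2=1$,
$y=R_\ell z(\ell,g)$ and $t_{\ell,g}=R_\ell$, all other entries of $t$ being
zero. It generates the cut $v(\ell,g)$. We let the iterates visit these points
in order of increasing $\ell$, with $x^{(0)}$ scaled as above. It remains to
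show that each is an extreme point of the current face.

First, $X(\ell,g)$ satisfies every earlier cut $v(\ell',g')$. There are three
cases.
\begin{itemize}
\item If $\ell'=\ell$, then \eqref{eq:ip} gives
$z(\ell,g')^\top y\le R_\ell(1-1/S)/2\le R_\ell/(2+R_\ell)\le\varphi(R_\ell)$.
\item If $\ell'<\ell$ and $z(\ell',g')\ne z(\ell,g)$, then
$z(\ell',g')^\top y\le\kappa R_\ell=\varphi(R_{\ell-1})\le\varphi(R_{\ell'})$.
\item If $z(\ell',g')=z(\ell,g)$, then $\ell'\le\ell-2S$, so
$R_\ell\le R_{\ell'}/4\le\varphi(R_{\ell'})$.
\end{itemize}
The cut $v(\ell-1,g')$ is active whenever $g'$ is a parent of $g$ of another
color.

Next, consider a direction along which $X(\ell,g)$ can move both ways within
the face. It changes no entry of $t$ other than $t_{\ell,g}$, say by $\tau$.
It therefore changes $y$ by $\tau z(\ell,g)+h$ with $h\in H$. The active cuts
remain active, so
\[
\tau\kappa+(-1)^{\ell-1}S^{-1/2}a_j^\top h=0\qquad\text{for all }j\ne\chi(g).
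\]
Thus $h$ is orthogonal to all differences of these $a_j$, which makes it a
multiple of $a_{\chi(g)}\notin H$. Hence $h=0$ and $\tau=0$, and the point is
extreme.

Iteration $k$ has $\ell=1+\lfloor k/q^r\rfloor$. Therefore
\[
\eps_k=1-(1+R_\ell^2)^{-1/2}\le R_\ell^2\le(1+1/S)^{-2\ell}\le e^{-k/(Sq^r)},
\]
and \eqref{eq:size} completes the proof.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:ex} together give the best-case rate.

\begin{corollary}
Let $N(d)$ be the infimum of $\limsup_{k\to\infty}k/\ln(1/\eps_k)$ over all
SOCPs with $\dim\ker\bar A_i=d$, all initial cuts, and all infinite runs that
satisfy Assumption~\ref{as:ext} and have $x^{i,(k)}\ne0$ and $\eps_k\to0$. Then
\[
N(d)=d\exp\bigl((\ln d)^{1/2+o(1)}\bigr)\qquad(d\to\infty).
\]
\end{corollary}

\subsection{Comparison with the reported experiments}

Bound \eqref{eq:linear} is explicit at practical sizes. For one cone it is at
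least $(n-m-2)\log_4(1/(4\eps_k))$ when $\delta=1$ and $\eps_k\le1/4$. This
decreases with $m$, in line with the trend observed in~\cite{OT}.

The advantage observed there for a single large cone is a different matter.
For $n=500$ and $m=10$, \cite[Table~1]{OT} reports $172.7$ iterations on
average at absolute tolerance $10^{-4}$. That tolerance implies
$\eps_k\le10^{-2}$ once $\|\bar x^{(k)}\|\ge10^{-2}$, a condition that
$Ax^{(k)}\approx b$ enforces for typical data of the kind used there
($\|b\|/\|A\|\approx0.1$). Bound \eqref{eq:linear} then requires at least
$488\log_425>1100$ iterations. This indicates that the reported runs benefited
from QP solutions that were inexact or not extreme.

\section{Conclusions}

With extreme-point iterates, the ALPN method needs at least
$d\exp((\ln d)^{1/2-o(1)})$ iterations per digit of relative feasibility in a
nonzero block, whatever the instance. The exponent $1/2$ is optimal in this
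generality. The matching example has the optimal cut among its initial cuts and
uses a particular choice among tied solutions. We therefore make no sharpness
claim for Theorem~\ref{thm:dual}, for the initial cuts $\{\pm e_j\}$, or for
runs in which every QP has a unique solution. Our bounds also say nothing about
blocks with $\dim\ker\bar A_i\le1$, such as small cones coupled by many
equations. The best-case rate in these settings remains open.

\end{document}
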